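# A Short Convergence Proof for a Derivative-Free Nonmonotone Filter Trust Region Algorithm with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Cao, and Yang stated that their derivative-free trust region algorithm with a nonmonotone filter has a first-order critical accumulation point when the objective is smooth, the initial level set is bounded, and the models are fully linear with bounded Hessians. We give a short self-contained proof. After standard estimates, one number, the limit superior of the objective values, controls both the nonmonotone ratio and the filter resets. The printed algorithm and its analysis do not fully agree, and we read the algorithm as the original proof does: resets occur at successful steps, the filter stores the projected model gradients of the new iterates, and every rejected step shrinks the radius. The first convention can be replaced by the printed one. One-dimensional examples show that the statement is false if either of the other two is dropped.

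## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n : l\le x\le u\},\tag{1}$$

where the bounds may be infinite and $f$ is twice continuously differentiable, but only its values can be computed. With $P$ the projection onto $\Omega$, a point $x\in\Omega$ is first-order critical exactly when

$$\chi_f(x)=\|x-P(x-\nabla f(x))\|$$

vanishes. The main theorem of Gao, Cao, and Yang [1, Theorem 7] asserts that the iterates of their method satisfy $\liminf_k\chi_f(x_k)=0$. We first recall the three ingredients of the method.

### 1.1. Derivative-Free Models

Near the iterate $x_k$, the objective is replaced by

$$m_k(x_k+p)=f(x_k)+q_k(p),\qquad q_k(p)=g_k^Tp+\tfrac12p^TH_kp .$$

Accuracy is measured as in Conn, Scheinberg, and Vicente [2].

**Definition 1.** Fix $\kappa_{eg},\kappa_{ef}>0$. A model $m$ is *fully linear* on $\mathcal B(x,\Delta)$ if $\|\nabla f-\nabla m\|\le\kappa_{eg}\Delta$ and $|f-m|\le\kappa_{ef}\Delta^2$ throughout that ball.

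### 1.2. The Trust Region Step under Bounds

The projected model gradient and its norm are

$$\hat g_k=x_k-P(x_k-g_k),\qquad \chi_k=\|\hat g_k\|.$$

The step $p_k$ solves

$$\min q_k(p)\quad\text{subject to}\quad x_k+p\in\Omega,\quad \|p\|_\infty\le\Delta_k .\tag{2}$$

We write $x_k^+=x_k+p_k$ and $\mathrm{Pred}_k=-q_k(p_k)$. The estimates that we need for this step, and the resulting lower bound on the radius, are classical [2, 3]. Hough and Roberts [4] give versions for derivative-free methods on convex sets. We prove all of them below.

### 1.3. Nonmonotone Filter Technique

Nonmonotone acceptance goes back to Grippo, Lampariello, and Lucidi [5], and the rule used in [1] is Ulbrich's [6]. Such rules are usually analyzed through an induction over weighted sums [6], the monotonicity of a running maximum [5, 7], or a merit function [8]. These arguments rely on every accepted step passing a decrease test.

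A filter [9] accepts some steps that fail this test. The multidimensional filter of [10] was adapted to minimization by Gould, Sainvitu, and Toint [11] and to bounds by Sainvitu and Toint [12]. These two papers are the closest predecessors of [1]. Their analysis, for exact gradients and the ordinary ratio, bounds the number of filter resets by summing decreases. It then separates cases according to whether accepted steps and filter additions are finite in number. The proof in [1], the only earlier one that we know for the present method, follows this plan and adds Ulbrich's induction. It takes nine lemmas, two of which are referred to [2].

The contributions of this paper are the following.

(i) We prove the theorem of [1] under a subset of its hypotheses, with the algorithm read as in the original proof (Remark 4).

(ii) The proof needs no induction on function values, no summation of decreases, and no division into cases. If the theorem failed, every late successful step would land a fixed distance below $\limsup_k f(x_k)$. This one inequality excludes late resets and then gives the contradiction.

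(iii) We show that the theorem is false with the radius rule exactly as printed in [1], and that an eventually constant sequence of iterates is then the only way in which it can fail.

Taking a limit superior in an inequality with bounded memory is an old elementary device, and the compactness argument for filter entries comes from [10, 11]. The simplification lies in using the same limit superior for the memory and for the resets.

Section 2 states the algorithm, and Section 3 proves the theorem. Section 4, which the proof does not need, treats the printed rules. Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B(x,\Delta)$ is a closed Euclidean ball, and $\mathcal L(x_0)=\{x\in\Omega: f(x)\le f(x_0)\}$.

## 2. The Derivative-Free Trust Region Algorithm

We begin with the decrease predicted by the subproblem.

**Lemma 2.** *Let $x_k\in\Omega$, $0<\Delta_k\le\mu\chi_k$, and $\|H_k\|\le\kappa_H$. Then $\mathrm{Pred}_k\ge\chi_k\Delta_k/(2\theta)$, where $\theta=\max\{1,\mu,\mu\kappa_H\}$.*

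*Proof.* The variational inequality for $P(x_k-g_k)$, tested at $x_k$, gives $g_k^T\hat g_k\ge\chi_k^2$. Put $t=\Delta_k/(\theta\chi_k)$. Then $t\le1$ and $t\chi_k\le\Delta_k$, so $-t\hat g_k$ is feasible for (2). Since also $t\kappa_H\le1$,

$$\mathrm{Pred}_k\ge-q_k(-t\hat g_k)\ge t\chi_k^2-\tfrac12t^2\kappa_H\chi_k^2\ge\tfrac12t\chi_k^2=\frac{\chi_k\Delta_k}{2\theta}.\qquad\square$$

A trial point can be accepted in two ways. The first uses the nonmonotone ratio

$$\rho_k=\frac{R_k-f(x_k^+)}{\mathrm{Pred}_k},\qquad R_k=\max\{f(x_k),\bar f_k\}.\tag{3}$$

Here $\bar f_k$ is a convex combination of the values of $f$ at the last $M$ accepted points, including the current one. The point $x_0$ counts as accepted, and fewer than $M$ points are used at the start.

The second uses a finite set of vectors $\mathcal F$, the filter. A vector $v$ is *acceptable* if for each $w\in\mathcal F$ there is an index $i$ with $|v_i|<|w_i|-\gamma\|w\|$. In particular, an acceptable vector satisfies

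$$\|v-w\|>\gamma\|w\|\quad\text{for all }w\in\mathcal F.\tag{4}$$

**Algorithm 3** (Algorithm 4 of [1], read as in Remark 4).

*Initialization.* Choose $x_0\in\Omega$, $\bar\Delta_0\in(0,\Delta_{\max}]$, constants $\eta_1,\zeta,\iota,\omega\in(0,1)$, $\varsigma>1$, $\beta>0$, $\gamma\in(0,1/\sqrt n)$, and an integer $M\ge1$. Set $\mathcal F=\emptyset$ and $f_{\sup}=f(x_0)$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* For $\tilde\Delta=\bar\Delta_k,\ \omega\bar\Delta_k,\ \omega^2\bar\Delta_k,\dots$, make $m_k$ fully linear on $\mathcal B(x_k,\tilde\Delta)$, until $\tilde\Delta\le\iota\chi_k$. Set $\Delta_k=\min\{\max\{\tilde\Delta,\beta\chi_k\},\bar\Delta_k\}$.

*Step 2.* Solve (2) and compute $\rho_k$.

*Step 3.* Exactly one of the following applies.

- *Successful iteration:* $f(x_k^+)\le f_{\sup}$ and $\rho_k\ge\eta_1$. Set $x_{k+1}=x_k^+$. If $m_k$ is nonconvex, also *reset*: put $f_{\sup}=f(x_{k+1})$ and $\mathcal F=\emptyset$.
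- *Filter iteration:* $f(x_k^+)\le f_{\sup}$, $\rho_k<\eta_1$, $m_k$ is convex, and the projected model gradient at $x_k^+$ is acceptable. Set $x_{k+1}=x_k^+$ and add this vector, which becomes $\hat g_{k+1}$, to $\mathcal F$.
- *Rejection:* in all other cases, set $x_{k+1}=x_k$.

*Step 4.* After a successful iteration, choose $\bar\Delta_{k+1}\in[\Delta_k,\min\{\varsigma\Delta_k,\Delta_{\max}\}]$. Otherwise set $\bar\Delta_{k+1}=\zeta\Delta_k$.

Two properties can be read off directly. With $\mu=\max\{\iota,\beta\}$, Step 1 gives

$$0<\min\{\bar\Delta_k,\beta\chi_k\}\le\Delta_k\le\min\{\bar\Delta_k,\mu\chi_k\}\le\Delta_{\max}.\tag{5}$$

Step 3 gives

$$f(x_k)\le f_{\sup}\le f(x_0)\ \text{ at all times, and } f_{\sup}\text{ never increases.}\tag{6}$$

**Remark 4.** At three points the printed algorithm is ambiguous or differs from its analysis. We follow the analysis.

(R1) *Resets accompany successful iterations.* This is how Lemmas 12 and 14 of [1] treat them, in agreement with [11]. The printed Step 6 puts the reset in a later branch and never clears the nonconvexity flag.

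(R2) *The vector stored at a filter iteration is $\hat g_{k+1}$.* This is the notation of [1, (7), (23)], and the proof of Lemma 14 there depends on it. It can be arranged by running Step 1 at $x_k^+$, with incoming radius $\zeta\Delta_k$, before consulting the filter.

(R3) *Every rejection shrinks the radius.* The proof of Lemma 13 in [1] assumes this at its equation (48). The printed rule [1, (25)] looks only at $\rho_k$, and so differs when $\rho_k\ge\eta_1$ but $f(x_k^+)>f_{\sup}$.

**Remark 5.** No initial value of $f_{\sup}$ is given in [1]. We take $f(x_0)$ because the assumptions there concern only $\mathcal L(x_0)$. A larger value does not affect our proof, provided that the iterates stay in $\mathcal L(x_0)$.

The flag RESTRICT and Step 8 of [1] govern only how the next model is obtained, which we leave free. The radius update for models that are not fully linear never occurs under the hypotheses of the theorem. We omit the stopping test because the theorem concerns infinite runs. If the loop in Step 1 does not end, then $\chi_f(x_k)\le\chi_k+\kappa_{eg}\tilde\Delta<(\iota^{-1}+\kappa_{eg})\tilde\Delta$ for arbitrarily small $\tilde\Delta$, so $x_k$ is already critical.

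## 3. Global Convergence to First-Order Critical Points

*Assumptions.*

(A1) $f$ is twice continuously differentiable on $\Omega$.

(A2) $\mathcal L(x_0)$ is bounded.

(A3) $\|H_k\|\le\kappa_H$ for all $k$.

(A4) $\|\nabla f(x_k)-g_k\|\le\kappa_{eg}\Delta_k$ for all $k$.

The first three are assumed in [1], and (A4) is part of its hypothesis that $m_k$ is fully linear on $\mathcal B(x_k,\Delta_k)$.

**Theorem 6.** *Let (A1)–(A4) hold, and let Algorithm 3 perform infinitely many iterations. Then*

$$\liminf_{k\to\infty}\chi_f(x_k)=0 .$$

*In particular, some accumulation point of $\{x_k\}$ is first-order critical for (1).*

One lemma collects the standard estimates.

**Lemma 7.** *Under (A1)–(A4), there is $\kappa>0$ such that, for all $k$,*

(a) $\chi_f(x_k)\le\kappa\chi_k$ *and* $\chi_k\le\kappa$;

(b) $\mathrm{Pred}_k\ge\chi_k\Delta_k/\kappa$;

(c) $f(x_k)-f(x_k^+)\ge\mathrm{Pred}_k-\kappa\Delta_k^2$.

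*Proof.* By (6), the iterates lie in the compact set $\mathcal L(x_0)$, on which $\chi_f$ is bounded. Since $P$ is nonexpansive, (A4) and (5) give

$$|\chi_f(x_k)-\chi_k|\le\kappa_{eg}\Delta_k\le\kappa_{eg}\min\{\mu\chi_k,\Delta_{\max}\}.$$

This proves (a). Part (b) is Lemma 2.

For (c), note that $\|p_k\|\le\sqrt n\,\Delta_k$. All segments $[x_k,x_k^+]$ therefore lie in one compact subset of $\Omega$, on which $\|\nabla^2f\|\le C$ for some $C$. Taylor's formula gives

$$f(x_k^+)-f(x_k)-q_k(p_k)\le\kappa_{eg}\Delta_k\|p_k\|+\tfrac12(C+\kappa_H)\|p_k\|^2\le\Big(\sqrt n\,\kappa_{eg}+\tfrac n2(C+\kappa_H)\Big)\Delta_k^2 .$$

Take $\kappa$ to be the largest of the constants obtained. $\square$

*Proof of Theorem 6.* Suppose that $\liminf_k\chi_f(x_k)>0$. Every $\chi_k$ is positive, so (a) gives $\varepsilon=\inf_k\chi_k>0$.

*The radius.* Put $r=(1-\eta_1)\varepsilon/\kappa^2$. If $\Delta_k\le r$, then (b) and (c) give $f(x_k)-f(x_k^+)\ge\eta_1\mathrm{Pred}_k>0$. The iteration is then successful, because $f(x_k)\le\min\{R_k,f_{\sup}\}$. Hence Step 4 and (5) give $\Delta_{k+1}\ge\min\{\Delta_k,\zeta r,\beta\varepsilon\}$ for every $k$, and so $\inf_k\Delta_k>0$.

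It follows from (b) that $\eta_1\mathrm{Pred}_k\ge2\delta$ for some $\delta>0$ and all $k$. It also follows that infinitely many trial points are accepted, since each rejection shrinks the radius by the factor $\zeta$.

*The limit superior.* Let $L=\limsup_k f(x_k)$, which is finite because $\mathcal L(x_0)$ is compact. Since $R_k$ involves only the last $M$ accepted points, there is $K$ such that $R_k\le L+\delta$ for $k\ge K$. By (3),

$$f(x_{k+1})\le R_k-2\delta\le L-\delta\quad\text{at every successful iteration }k\ge K.\tag{7}$$

A reset at an iteration $k\ge K$ would, by (6) and (7), keep all later values of $f$ at most $L-\delta$. This is impossible by the definition of $L$. Thus nothing leaves the filter from iteration $K$ on.

The vectors added from then on have norms in $[\varepsilon,\kappa]$, so by (4) they are pairwise more than $\gamma\varepsilon$ apart. A bounded set holds only finitely many such vectors. Hence all but finitely many accepted points come from successful iterations, and (7) gives $f(x_k)\le L-\delta$ for all large $k$. This contradicts the definition of $L$.

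The last assertion follows from the compactness of $\mathcal L(x_0)$ and the continuity of $\chi_f$. $\square$

**Remark 8.** The proof does not use the Lipschitz continuity of $\nabla^2f$, the bound on $|f-m_k|$, or the positive lower bound on the weights in $\bar f_k$, all of which are assumed in [1]. Convexity plays no role either: the filter may be switched off at any iteration, and any successful iteration may reset it.

The subproblem need not be solved exactly. Any feasible step with $\mathrm{Pred}_k\ge\kappa_1\chi_k\min\{1,\Delta_k,\chi_k\}$ for a fixed $\kappa_1>0$, as in [1, (6)], satisfies (b), because (5) gives $\min\{1,\Delta_k,\chi_k\}\ge\Delta_k\min\{\Delta_{\max}^{-1},1,\mu^{-1}\}$.

## 4. The Printed Rules and Two Examples

### 4.1. Convergence under the Printed Rules

Taken literally, [1] replaces (R1) and (R3) by the following rules.

(P1) From the first nonconvex model on, there are no filter iterations. Resets occur only from then on, at iterations with $\rho_k<\eta_1$ and $f(x_k^+)\le f_{\sup}$. The printed branch does not assign $x_{k+1}$, and we take $x_{k+1}=x_k$.

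(P3) Step 4 uses its first alternative whenever $\rho_k\ge\eta_1$, even if the trial point was rejected.

**Proposition 9.** *Let (A1)–(A4) hold, and consider an infinite run of Algorithm 3 modified by (P1), (P3), or both. Then $\liminf_k\chi_f(x_k)=0$, except possibly when (P3) is used, $x_k$ is eventually constant, and infinitely many trial points with $\rho_k\ge\eta_1$ are rejected.*

*Proof.* Properties (5) and (6), Lemma 7, and the lower bound on the radius are unaffected. Outside the exceptional case, a run with finitely many accepted points would eventually shrink the radius at every iteration. So again infinitely many points are accepted, and (7) holds.

It remains to check that filter iterations are finite in number under (P1). If a nonconvex model occurs, they cease. If none occurs, there is no reset, and the separation argument applies. The proof ends as before. $\square$

If $M=1$, or if no reset occurs, then $R_k\le f_{\sup}$ for all $k$. In these cases (P3) coincides with (R3), and there is no exception.

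### 4.2. Necessity of (R2) and (R3)

In both examples $\Omega=\mathbb R$, $f(x)=8x^2$, $\zeta=\iota=\frac12$, $\varsigma=2$, and $\Delta_{\max}=6$. Only the radii $3$ and $6$ occur, and $\chi_k\ge16$. Step 1 therefore leaves the radius unchanged. The rule [1, (25)] doubles it, up to $6$, when $\rho_k\ge\eta_1$, and halves it otherwise. The models have bounded centers and coefficients, so they are fully linear at these two radii with common constants. All hypotheses of [1, Theorem 7] hold.

**Example 10** (the printed radius rule can stall). Use (P3), with $\eta_1=\frac12$, $x_0=7$, $\bar\Delta_0=6$, $M=2$, equal weights, and $q_k(p)=f'(x_k)p-p^2$.

The first step has $\rho_0=384/708>\frac12$. It gives $x_1=1$ and resets $f_{\sup}$ to $8$. While $x_k=1$, we have $R_k=(392+8)/2=200$, and two iterations alternate.

- With radius $6$, the trial point is $-5$ and $\rho_k=0$. It is rejected, and the radius becomes $3$.
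- With radius $3$, the trial point is $-2$. It is rejected because $f(-2)=32>f_{\sup}$. However, $\rho_k=168/57>\eta_1$, so the radius returns to $6$.

Hence $\chi_f(x_k)=16$ for all $k\ge1$. If (P1) is used as well, the reset comes one iteration later and the iterates are the same.

**Example 11** (unrelated filter entries can cause a cycle). Drop (R2), and take $\eta_1=\gamma=\frac14$, $M=1$, $x_0=2$, and $\bar\Delta_0=3$.

At $x_k=2$, use $q_k(p)=32p$. The step to $-1$ has $\rho_k=\frac14$, so it is successful and the radius becomes $6$.

At $x_k=-1$, use $q_k(p)=-16p+\frac83p^2$. The trial point is $2$, with $f(2)=f_{\sup}$ and $\rho_k=-1$. On the $j$th such occasion, show the filter the gradient $2^{-j}$ of a separate linear trial model, and then discard that model. These trial models are also fully linear with common constants. Since $2^{-j}<\frac34\,2^{-i}$ for $i<j$, the point is accepted, and the radius returns to $3$.

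The iterates alternate between $2$ and $-1$, so $\chi_f(x_k)\ge16$ for all $k$.

## 5. Conclusion

(i) With the conventions (R1)–(R3) of its original proof, the convergence theorem of [1] follows from three standard estimates and the single inequality (7). Assumptions (A1)–(A4) suffice.

(ii) Convention (R1) can be replaced by the printed rule, but neither (R2) nor (R3) can simply be dropped. An implementation should store the projected gradient of the model that it goes on to use, and should shrink the radius whenever the test against $f_{\sup}$ rejects a step.
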